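# A short proof of the error bound for $L_2$-boosting with an unbounded response

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bagirov, Clausen and Kohler (2010) bounded the expected $L_2$ error of an $L_2$-boosting regression estimate which is stopped by splitting of the sample, allowing a sub-Gaussian response. A short, self-contained proof of their theorem is given. One symmetrization identity handles both the fitting and the choice of the stopping time. The response is not truncated, and the elementary bound $\cosh x\le e^{x^2/2}$ takes the place of the concentration theorems used before. The proof also shows that the regression function need not be bounded.

*Key words and phrases:* regression, $L_2$-boosting, greedy algorithm, symmetrization, splitting of the sample.

## 1 Introduction

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$, and let $m(x)=\mathbf E\{Y\mid X=x\}$ be its regression function. If a function $f$ is used for prediction in place of $m$, the additional loss at $z=(x,y)$ is
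$$\ell(f,z)=|y-f(x)|^2-|y-m(x)|^2=(f(x)-m(x))^2-2(y-m(x))(f(x)-m(x)).\tag{1}$$
For fixed bounded $f$ the last term has mean zero at $z=(X,Y)$. The mean additional loss is therefore the $L_2$ error,
$$\mathbf E\,\ell(f,(X,Y))=\|f-m\|^2:=\int|f(x)-m(x)|^2\,\mathbf P_X(dx).\tag{2}$$
The task in regression estimation is to make this error small, using only independent copies $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$. See Györfi et al. (2002) for the general theory.

$L_2$-boosting builds an estimate one term at a time, fitting each term to the current residuals (Friedman (2001)). Its analysis as a greedy algorithm rests on Jones (1992), Barron (1993) and Lee, Bartlett and Williamson (1996). Barron et al. (2008) obtained error bounds for general regression functions and bounded $Y$. Bagirov, Clausen and Kohler (2010) chose the number of steps by splitting of the sample and allowed sub-Gaussian $Y$. Their proof reduces twice to a bounded response. It then appeals to Bernstein's inequality for the testing data and to a uniform deviation inequality, Theorem 11.4 in Györfi et al. (2002), for the learning data.

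In this paper we prove their main theorem without these reductions and without either inequality. For an arbitrary truncated estimate, we write the expected $L_2$ error minus twice the expected empirical loss as the expectation of a single sum with random signs. This sum is bounded with the data held fixed, so it does not matter whether $Y$ is bounded.

Several of the ideas come from earlier work. Sums of random signs with a negative quadratic term, and their bound over a finite class, are due to Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015, Lemma 5); see also Zhivotovskiy and Hanneke (2018) and Duan et al. (2023). Letting random signs choose the sample from which the estimate is computed is the device of Steinke and Zakynthinou (2020). The closest relative of our identity is in Section 4 of Wang and Mao (2023). Klusowski and Barron (2016) account for the truncation of an estimate by an additive tail term, as we do. Our deterministic lemma is the argument of Theorem 2.4 in Barron et al. (2008), written with a randomly drawn term in the manner of Maurey (cf. Barron (1993)). Our contribution is the form of the identity for the loss (1) and its use for both halves of the sample.

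Section 2 defines the estimate and states the theorem. Section 3 compares the argument with earlier ones. The proofs, which use none of the cited results, are in Section 4.

## 2 The $L_2$-boosting algorithm and its error bound

Write $n=n_l+n_t$ with $n_l,n_t\ge1$. We call $Z_1,\dots,Z_{n_l}$ the learning data and the remaining observations the testing data. Fix $k_0\in\{1,\dots,n\}$, $\beta_n>0$ and a nonempty class $\mathcal F_n$ of measurable functions $\mathbb R^d\to\mathbb R$. Put $\|v\|_{n_l}^2=n_l^{-1}\sum_{i\le n_l}v_i^2$ and $\mathbf y=(Y_1,\dots,Y_{n_l})$. Inside this norm, a function stands for the vector of its values at $X_1,\dots,X_{n_l}$.

The algorithm starts from
$$\tilde m_{n,k_0}\in\arg\min_{f\in\mathcal F_n}\|\mathbf y-f\|_{n_l}^2\tag{3}$$
and continues, for $k_0<k\le n$, with
$$\tilde m_{n,k}=\Big(1-\frac2k\Big)\tilde m_{n,k-1}+f_{n,k},\qquad f_{n,k}\in\arg\min_{f\in\mathcal F_n}\Big\|\mathbf y-\Big(1-\frac2k\Big)\tilde m_{n,k-1}-f\Big\|_{n_l}^2.\tag{4}$$
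Let $T_\beta z=\max\{-\beta,\min\{\beta,z\}\}$ and $m_{n,k}=T_{\beta_n}\tilde m_{n,k}$. The final estimate is
$$m_n=m_{n,k^*},\qquad k^*\in\arg\min_{k_0\le k\le n}\ \sum_{i=n_l+1}^n|Y_i-m_{n,k}(X_i)|^2.\tag{5}$$
As usual, the minimizers are assumed to exist and to be chosen measurably, those in (3) and (4) from the learning data alone.

**Definition 1** *For a class $\mathcal F$ and points $x_1^r=(x_1,\dots,x_r)$, the covering number $\mathcal N_1(\epsilon,\mathcal F,x_1^r)$ is the least $M$ for which there are functions $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$ with*
$$\min_{j\le M}\frac1r\sum_{i=1}^r|f(x_i)-f_j(x_i)|<\epsilon\qquad\text{for every }f\in\mathcal F.$$
*It is $\infty$ if there is no such $M$.*

Let $\mathcal H_N$ be the set of all expansions $h=\sum_{j=1}^N\alpha_jg_j$ with $\alpha_j\ge0$ and $g_j\in\mathcal F_n$ such that, with $A_h=\sum_{j=1}^N\alpha_j$,
$$\|g_j\|_\infty\le1\quad\text{and}\quad 2A_hg_j\in\mathcal F_n\qquad(j=1,\dots,N).$$
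The original definition asks for $(2/l)A_hg_j\in\mathcal F_n$ for $l=1,\dots,k$. This is the same condition for the classes in the following theorem.

**Theorem 1** *Suppose that $\alpha f\in\mathcal F_n$ whenever $f\in\mathcal F_n$ and $0\le\alpha\le1$, and that $\mathcal N_1(\epsilon,\mathcal F_n,x_1^n)\le\mathcal N_1(\epsilon,\mathcal F_n)$ for all $\epsilon>0$ and all $x_1^n$. Let $c_1,c_2>0$, put $\beta_n=c_1\log n$, and suppose that*
$$\mathbf E\exp(c_2Y^2)<\infty.\tag{6}$$
*Then the estimate (3)–(5) satisfies*
$$\begin{aligned}\mathbf E\|m_n-m\|^2\le\min_{k_0\le k\le n}\Bigg(&c_3\,\frac{k\,(\log n)^2\,\log\mathcal N_1\big(\frac1{80\beta_nkn},\mathcal F_n\big)}{n_l}\\&+\inf_{N\in\mathbb N}\inf_{h\in\mathcal H_N}\Big(4\max\{4,k_0\}\frac{A_h^2}{k}+4\|h-m\|^2\Big)\Bigg)+c_4\frac{(\log n)^3}{n_t},\end{aligned}$$
*where $c_3$ and $c_4$ depend only on $c_1$, $c_2$ and the expectation in (6).*

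This contains Theorem 1 of Bagirov, Clausen and Kohler (2010). There $m$ is also assumed to be bounded, and the factor $4\max\{4,k_0\}$ is replaced by its upper bound $16k_0$.

Condition (6) enters the proof at one point only, and it can be weakened.

**Corollary 1** *Theorem 1 remains true if (6) is replaced by $\mathbf E\exp(c_2|Y|)<\infty$, provided that $c_1c_2\ge1$.*

## 3 Comparison with earlier arguments

The original proof is the only one of this theorem that we know. It introduces the truncated response $T_{\beta_n}Y$ and its regression function, and it uses two decompositions of the error into four terms, one for each half of the sample. The main stochastic terms are passed to the proof of Theorem 7.1 and to Theorem 11.4 in Györfi et al. (2002). The latter has a long proof of its own, and its tail bound must still be integrated. Here Lemma 2 and the pointwise inequality (12) replace the auxiliary regression function, both decompositions and both imported results.

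The general results on offset Rademacher complexity suggest a second route, but they do not apply as stated. The bound in expectation of Liang, Rakhlin and Sridharan (2015, Theorem 3) assumes bounded noise. It separates a linear from a quadratic process and uses a contraction argument for each. Their Theorem 4 allows unbounded noise, but needs a lower isometry condition and a moment comparison on the class. Lemma 2 needs no such separation, contraction or additional condition.

The symmetrizations of Zhivotovskiy and Hanneke (2018) and Wang and Mao (2023) also avoid contraction. Applied to the loss (1), they lead to summands $(3\sigma-1)(u^2-2\xi u)$, where $\sigma$ is a random sign, $u$ is the error of the estimate at $X$, and $\xi=Y-m(X)$. For fixed $u$ and $\xi$ their mean over $\sigma$ is $-u^2+2\xi u$, which can be positive. We use instead
$$(3\sigma-1)(u^2-2\xi u)-2(1+\sigma)\xi u=\sigma u(3u-8\xi)-u^2.$$
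The subtracted term has expectation zero, because it vanishes unless $\sigma=1$, and in that case the observation is withheld from the estimate. The mean over $\sigma$ is now $-u^2$ for every value of $\xi$. This is why the argument can be finished with the data fixed.

## 4 Proofs

Throughout, $\beta=\beta_n$ and $\xi_i=Y_i-m(X_i)$.

### 4.1 A deterministic lemma

**Lemma 1** *Let $\mathcal F_n$ be as in Theorem 1. For $h\in\mathcal H_N$ and $k_0\le k\le n$,*
$$a_k:=\|\mathbf y-\tilde m_{n,k}\|_{n_l}^2-\|\mathbf y-h\|_{n_l}^2\le\max\{4,k_0\}\frac{A_h^2}{k}.$$

**Proof.** Fix the data. Let $G$ equal $A_hg_j$ with probability $\alpha_j/A_h$, and let $G=0$ if $A_h=0$. Then $\mathbf EG=h$ and $\mathbf E\|G-h\|_{n_l}^2\le\mathbf E\|G\|_{n_l}^2\le A_h^2$. For $t\in[0,1]$ we have $tG\in\mathcal F_n$. Hence, for every $v$,
$$\begin{aligned}\inf_{f\in\mathcal F_n}\|\mathbf y-(1-t)v-f\|_{n_l}^2&\le\mathbf E\|\mathbf y-(1-t)v-tG\|_{n_l}^2\\&=\|(1-t)(\mathbf y-v)+t(\mathbf y-h)\|_{n_l}^2+t^2\,\mathbf E\|G-h\|_{n_l}^2\\&\le(1-t)\|\mathbf y-v\|_{n_l}^2+t\|\mathbf y-h\|_{n_l}^2+t^2A_h^2.\end{aligned}$$
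Put $C=\max\{4,k_0\}A_h^2$. The choice $t=1$ gives $a_{k_0}\le A_h^2\le C/k_0$. For $k>k_0$, the choice $t=2/k$, $v=\tilde m_{n,k-1}$ and induction give
$$a_k\le\frac{k-2}{k}\cdot\frac C{k-1}+\frac C{k^2}\le\frac{(k-2)C+C}{k(k-1)}=\frac Ck.\qquad\square$$

### 4.2 Symmetrization for unbounded $Y$

Put
$$W=\max_{1\le i\le n}\big(\beta+|m(X_i)|+|\xi_i|\big),\qquad K=(\mathbf EW^2)^{1/2}.$$
Since $\mathbf EY^2<\infty$, the number $K$ and all expectations in the next proof are finite.

**Lemma 2** *Let $1\le r\le n$, and let $\mathcal G$ be a class with $\mathcal N_1(\epsilon,\mathcal G,x_1^r)\le M<\infty$ for all $x_1^r$. Every estimate $\hat g$ which is computed from $Z_1,\dots,Z_r$ and takes values in $\{T_\beta g:g\in\mathcal G\}$ satisfies*
$$\mathbf E\|\hat g-m\|^2\le2\,\mathbf E\,\frac1r\sum_{i=1}^r\ell(\hat g,Z_i)+\frac{32K^2\log M}{r}+8K\epsilon.$$

**Proof.** Take copies $Z_1',\dots,Z_r'$ of $(X,Y)$ and uniform signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$, independent of each other and of the data. Let $g^*$ be the estimate obtained when $Z_i$ is replaced by $Z_i'$ for every $i$ with $\sigma_i=1$. For a function $g$ define
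$$S(g)=\sum_{i=1}^r\big(\sigma_iu_i(3u_i-8\xi_i)-u_i^2\big),\qquad u_i=g(X_i)-m(X_i).\tag{7}$$

*In the first step* we show that
$$\mathbf ES(g^*)=r\,\mathbf E\|\hat g-m\|^2-2\sum_{i=1}^r\mathbf E\,\ell(\hat g,Z_i).\tag{8}$$
Condition on the signs. The modified sample then has the distribution of the original one. Consider the $i$-th summand of $S(g^*)$.

- If $\sigma_i=-1$, it equals $-4\ell(g^*,Z_i)$ by (1), and $(g^*,Z_i)$ is distributed as $(\hat g,Z_i)$. Its mean is $-4\,\mathbf E\,\ell(\hat g,Z_i)$.
- If $\sigma_i=1$, it equals $2u_i^2-8\xi_iu_i$, and $g^*$ is independent of $Z_i$. Since $\mathbf E\{\xi_i\mid X_i\}=0$, its mean is $2\,\mathbf E\|\hat g-m\|^2$.

Each case has probability $1/2$, which gives (8).

*In the second step* we fix all $Z_i$ and $Z_i'$ and show that the average $\mathbf E_\sigma$ over the signs satisfies
$$\mathbf E_\sigma S(g^*)\le32W^2\log M+8Wr\epsilon.\tag{9}$$
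Apply the 1-Lipschitz map $T_\beta$ to a minimal $\epsilon$-cover of $\mathcal G$ on $X_1^r$. This yields at most $M$ functions $f_j$, bounded by $\beta$ and not depending on the signs, with $\min_j\sum_i|g^*(X_i)-f_j(X_i)|\le r\epsilon$ for every choice of signs.

As long as $|g(X_i)|\le\beta$, we have $|u_i|+|\xi_i|\le W$. On this range the derivative $\sigma_i(6u_i-8\xi_i)-2u_i$ of the $i$-th summand of (7) is at most $8W$ in absolute value. Therefore
$$S(g^*)\le\max_jS(f_j)+8Wr\epsilon.\tag{10}$$
On the same range $|3u_i-8\xi_i|\le8W$. With $\lambda=1/(32W^2)$, the bound $\cosh x\le e^{x^2/2}$ gives, for $g=f_j$,
$$\mathbf E_\sigma e^{\lambda S(f_j)}=\prod_{i=1}^r\cosh\big(\lambda u_i(3u_i-8\xi_i)\big)e^{-\lambda u_i^2}\le\prod_{i=1}^re^{(32\lambda^2W^2-\lambda)u_i^2}=1.$$
By Jensen's inequality, $\lambda\,\mathbf E_\sigma\max_jS(f_j)\le\log\sum_j\mathbf E_\sigma e^{\lambda S(f_j)}\le\log M$. Together with (10) this proves (9).

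Now take expectations in (9), insert (8) and divide by $r$. $\square$

### 4.3 Proof of Theorem 1

Fix $k\in\{k_0,\dots,n\}$, $N\in\mathbb N$ and $h\in\mathcal H_N$. Put $\eta=1/(80\beta kn)$. We may assume $\mathcal N_1(\eta,\mathcal F_n)<\infty$.

*In the first step* we apply Lemma 2 to the testing data, conditionally on the learning data. Take $\mathcal G=\{\tilde m_{n,k_0},\dots,\tilde m_{n,n}\}$ and $M=n$, and let $\epsilon\to0$. By (5), the average of $\ell(m_n,Z_i)$ over the testing data is at most that of $\ell(m_{n,k},Z_i)$. By (2), the latter has conditional mean $\|m_{n,k}-m\|^2$. Thus
$$\mathbf E\|m_n-m\|^2\le2\,\mathbf E\|m_{n,k}-m\|^2+\frac{32K^2\log n}{n_t}.\tag{11}$$

*In the second step* we apply Lemma 2 to the learning data. Let $\mathcal G$ be the class of sums of $k$ members of $\mathcal F_n$. It contains $\tilde m_{n,k}$, since $\mathcal F_n$ is closed under multiplication by numbers in $[0,1]$.

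Given $n_l$ points, repeat them cyclically to obtain $n$ points. Each occurs at least $\lfloor n/n_l\rfloor\ge n/(2n_l)$ times, so an $\eta$-cover of $\mathcal F_n$ on the $n$ points is a $2\eta$-cover on the given ones. Covering each of the $k$ summands separately, we may take
$$M=\mathcal N_1(\eta,\mathcal F_n)^k,\qquad\epsilon=2k\eta=\frac1{40\beta n}.$$

To bound the empirical loss, put $D_i=(|Y_i|-\beta)_+$ and $\tau=\mathbf ED_1^2$. For every real $z$,
$$|Y_i-T_\beta z|^2\le|Y_i-z|^2+D_i^2.\tag{12}$$
Indeed, if $z>\beta$, then $|Y_i-\beta|$ is at most $|Y_i-z|$ when $Y_i\le\beta$ and equals $D_i$ otherwise. The case $z<-\beta$ is symmetric, and the case $|z|\le\beta$ is trivial. By (12), Lemma 1 and (2),
$$\mathbf E\,\frac1{n_l}\sum_{i=1}^{n_l}\ell(m_{n,k},Z_i)\le\|h-m\|^2+\max\{4,k_0\}\frac{A_h^2}k+\tau.$$
Inserting this into Lemma 2, and the result into (11), we obtain
$$\begin{aligned}\mathbf E\|m_n-m\|^2\le{}&\frac{64K^2k\log\mathcal N_1(\eta,\mathcal F_n)}{n_l}+4\max\{4,k_0\}\frac{A_h^2}k+4\|h-m\|^2\\&+\frac{32K^2\log n}{n_t}+4\tau+\frac{2K}{5\beta n}.\end{aligned}\tag{13}$$

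*In the third step* we bound $\tau$ and $K$. If $D_1>0$, then $Y_1^2\ge\beta^2+D_1^2$, and so $e^{c_2Y_1^2}\ge e^{c_2\beta^2}c_2D_1^2$. The last inequality is trivial if $D_1=0$. Hence
$$n\tau\le c_2^{-1}e^{\log n-c_2c_1^2(\log n)^2}\,\mathbf Ee^{c_2Y^2}\le c_2^{-1}e^{1/(4c_2c_1^2)}\,\mathbf Ee^{c_2Y^2}=:c_5.\tag{14}$$
From $|Y_i|\le\beta+D_i$ we get $|m(X_i)|\le\beta+\mathbf E\{D_i\mid X_i\}$, and therefore
$$W\le4\beta+\max_iD_i+2\max_i\mathbf E\{D_i\mid X_i\}.$$
Each maximum has second moment at most $n\tau$: bound its square by the sum of the squares, and use Jensen's inequality for the conditional expectations. Since $n\ge2$,
$$K\le4\beta+3\sqrt{c_5}\le c_6\log n,\qquad c_6=4c_1+\frac{3\sqrt{c_5}}{\log2}.$$
So the first term of (13) has the required form with $c_3=64c_6^2$. The second line of (13) is at most $c_4(\log n)^3/n_t$ with
$$c_4=32c_6^2+\frac{4c_5+2c_6/(5c_1)}{(\log2)^3}.$$
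Taking the infimum over $h$, $N$ and $k$ completes the proof. $\square$

### 4.4 Proof of Corollary 1

Condition (6) was used only in (14), to bound $n\tau$ by a constant. Since $x^2/2\le e^x$ for $x\ge0$, we have $D_1^2\le2c_2^{-2}e^{c_2(|Y_1|-\beta)}$. If $c_1c_2\ge1$, then $e^{-c_2\beta}\le1/n$, so the proof goes through with $c_5=2c_2^{-2}\,\mathbf Ee^{c_2|Y|}$. $\square$
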